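# The replay complexity of continual prediction under the Polyak-Łojasiewicz condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $L$-smooth functions $f_1,\dots,f_n$ that arrive one at a time, *continual prediction* asks for points $x_1,\dots,x_n$, with $x_i$ chosen before $f_i$ arrives, that have small regret

$$\mathrm{Reg}_n=\sum_{i=1}^n f_i(x_i)-\min_x\sum_{i=1}^n f_i(x).$$

We study this task under a hypothesis from continual finite-sum minimization: every prefix average $\sum_{j\le i}f_j/i$ satisfies the Polyak-Łojasiewicz (PL) condition with constant $\mu$. No convexity is assumed.

We determine how often old functions must be revisited. Let $\kappa=L/\mu$. Logarithmic regret is attainable with one new gradient per stage, $O(\kappa^4\log n)$ gradients of old functions in total, and a buffer of $O(\kappa^4)$ old functions. Both orders are optimal up to constant factors among all randomized methods in high dimension. Deterministic methods need $\Omega(n)$ old gradients. For strongly convex prefixes $O(\kappa^3\log n)$ suffice, so the PL case is strictly harder.

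## 1 Introduction

*Continual finite-sum minimization* (CFSM) asks for an $\epsilon$-minimizer of every prefix average $g_i=\sum_{j\le i}f_j/i$. Its cost is the number of first-order oracle calls (FOs). Mavrothalassitis et al. (2024) introduced the problem and solved the strongly convex case with $\tilde O(n/\epsilon^{1/3})$ FOs. The paper [CFSM-PL] assumes instead that every $g_i$ is PL, and its method CSVRG-PL uses $\tilde O(n/\sqrt\epsilon)$ FOs. In both methods, almost all FOs are spent on old data.

*Fitting the past and predicting the future:* A continually trained model is used on data that it has not yet seen. This suggests charging it on the next function.

**Definition 1.** *At stage $i$ of continual prediction, a method outputs $x_i$, receives $f_i$, and may then make FOs to $f_1,\dots,f_i$. An FO to $f_j$ with $j<i$ is a* replay. *The method may discard functions permanently. Those it still holds at the end of a stage form its* buffer.

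**Example 1. (Follow the leader)** Write $F_i=ig_i$ and predict with an exact minimizer $x_{i-1}^\star$ of $F_{i-1}$. If $g_i$ is $\mu$-PL, then

$$f_i(x^\star_{i-1})-(\min F_i-\min F_{i-1})=F_i(x^\star_{i-1})-\min F_i\le\frac{\|\nabla f_i(x^\star_{i-1})\|^2}{2\mu i}.$$

With bounded gradients, the hypothesis of [CFSM-PL] therefore gives logarithmic regret on non-convex losses.

This strategy retrains at every stage. An $\epsilon$-optimal sequence is not a cheap substitute, since it can have regret $n\epsilon$ even when all $f_i$ are equal. Already at $\epsilon=1/n$, the bound for CSVRG-PL is $\tilde O(n^{3/2})$. We ask how much replay prediction really needs.

**Our contribution and results:** We answer this question up to constant factors. Below, $G$ bounds the gradients as in Assumption 2.

**Main Result.** *If every prefix is PL, expected regret $O((G^2/\mu)(\kappa+\log n))$ is attainable with $O(\kappa^4\log n)$ replays and a buffer of expected size $O(\kappa^4)$. For large $\kappa$ and $n\ge\kappa^{16}$, both orders are necessary in high dimension, even for regret $(G^2/\mu)\sqrt n$.*

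Table 1: Total number of replays.

| Method | Replays | Guarantee | Assumption |
|---|---|---|---|
| Online gradient descent (Hazan et al., 2007) | $0$ | logarithmic regret | every $f_i$ strongly convex |
| CSVRG-PL [CFSM-PL] | $\tilde O(n^{3/2})$ | $1/n$-optimal sequence | PL prefixes |
| Theorem 1 | $O(\kappa^4\log n)$ | logarithmic regret | PL prefixes |
| Any method (Theorem 2) | $\Omega(\kappa^4\log n)$ | regret $\sqrt n$ | PL prefixes |
| Any deterministic method (Theorem 2) | $\Omega(n)$ | regret $o(n)$ | PL prefixes |
| Theorem 3 | $O(\kappa^3\log n)$ | logarithmic regret | strongly convex prefixes |

**Remark 1.** *Online learning without strong convexity.* Garber (2019) derives logarithmic regret from quadratic growth, for convex losses of a special form. For non-convex losses, Hazan et al. (2017) replay a window of past functions to control a gradient-based local regret. Suggala & Netrapalli (2020) obtain $\sqrt n$ regret, with dimension-dependent factors, from a global optimization oracle. Ghai et al. (2022) treat losses that become convex after reparameterization. None of these results determines the replay needed under a PL hypothesis on the prefixes.

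**Remark 2.** *Lower bounds and memory.* The cost of minimizing one PL objective was studied by Yue et al. (2023), and for finite sums by Bai et al. (2024) and Peng et al. (2026). Those bounds do not transfer to regret, because a predictor can offset poor fitting by anticipating the data. Chen et al. (2022) prove memory lower bounds for retaining accuracy on earlier tasks in a PAC model. Example 1 is an online counterpart of the PL stability bounds of Charles & Papailiopoulos (2018).

Our contributions are the following.

**1.** We give a method that never recomputes a full gradient. Sampling noise enters only when the model moves, and each movement is preceded by a negative regret term that pays for this noise. The leading constant of the regret is arbitrarily close to optimal.

**2.** We prove a matching lower bound. Its instances move the minimizer a long way while letting the learner gain almost nothing from anticipation. They then charge the learner $\Theta(\kappa)$ times for one unknown vector.

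**3.** We obtain the trade-off for a budget of $B$ replays. In units of $G^2/\mu$, and up to factors polynomial in $\kappa$, the minimax regret is $\log n+n\,e^{-\Theta(B/\kappa^4)}$.

## 2 Preliminaries and Results

An FO returns $f_j(x)$ and $\nabla f_j(x)$. We write $g_i^\star$ and $F_i^\star$ for the minima of $g_i$ and $F_i$, and $\mathcal X_i^\star$ for their set of minimizers. We put $\mathcal X_0^\star=\{0\}$, the starting point. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 2.** *A function $f:\mathbb R^d\to\mathbb R$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. It is $\mu$-PL if $f(x)-\inf f\le\|\nabla f(x)\|^2/(2\mu)$ for all $x$.*

A smooth $\mu$-PL function attains its minimum $f^\star$ on a nonempty set $\mathcal X^\star$. It also satisfies (Karimi et al., 2016)

$$f(x)-f^\star\ge\tfrac\mu2\operatorname{dist}(x,\mathcal X^\star)^2,\qquad \|\nabla f(x)\|\ge\mu\operatorname{dist}(x,\mathcal X^\star). \tag{1}$$

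**Assumption 1.** *Every $f_i$ is $L$-smooth and every $g_i$ is $\mu$-PL, with $\kappa=L/\mu\ge1$.*

**Assumption 2.** *$\|\nabla f_i(x)\|\le G$ whenever $i>j\ge0$ and $x\in\mathcal X_j^\star$.*

We call such sequences *admissible*. Assumption 2 is the gradient bound of [CFSM-PL], extended to the starting point.

**Remark 3.** We do not need the diminishing-returns assumption of [CFSM-PL]. Our hard instances satisfy it nevertheless. Their minimizers are unique, so (1) gives $\|x_i^\star-x_j^\star\|\le\frac{i-j}{i}\cdot\frac G\mu$ for $i>j$.

**Theorem 1.** *Let $0<\delta\le1/10$ and let $n\ge s_0\ge\kappa/\delta$ be integers. On every admissible sequence, Algorithm 1 with the parameters (2) satisfies*

$$\mathbb E\,\mathrm{Reg}_n\le(1+6\delta)\frac{G^2}{2\mu}\Big(s_0+\ln\frac n{s_0}\Big).$$

*This holds even if $f_i$ is chosen after seeing $x_1,\dots,x_i$. The method makes one FO per stage to the new function, and $O(\kappa^4\delta^{-6}(1+\ln(n/s_0)))$ further FOs in total. At every stage its expected buffer size is $O(\kappa^4\delta^{-6})$.*

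**Corollary 1.** *For every $B\ge0$, some method with at most $B$ replays satisfies*

$$\mathbb E\,\mathrm{Reg}_n\le C\frac{G^2}\mu\big(\kappa+\ln n+n\,e^{-cB/\kappa^4}\big).$$

The lower bounds use sequences fixed in advance. They allow any finite total number $Q$ of FOs, so a method may examine each new function very thoroughly.

**Theorem 2.** *Let $\kappa\ge C$, $n\ge2$ and $Q\ge1$, and let $d$ be sufficiently large in terms of $\kappa,n,Q$. The following statements hold for every randomized method that makes at most $Q$ FOs.*

*(a) Suppose that it makes at most $B$ replays in expectation on every admissible sequence. Then on some admissible sequence*

$$\mathbb E\,\mathrm{Reg}_n\ge c\frac{G^2}\mu\big(\ln n+\kappa^{-4}n\,e^{-CB/\kappa^4}\big).$$

*(b) Let $n\ge C\kappa^4$. Suppose that its expected buffer size is always at most $c\kappa^4$, or that it is deterministic and makes at most $n/40$ replays. Then on some admissible sequence $\mathbb E\,\mathrm{Reg}_n\ge cG^2n/(\mu\kappa^3)$.*

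*(c) However much it replays, on some admissible sequence $\mathbb E\,\mathrm{Reg}_n\ge(1-o(1))\frac{G^2}{2\mu}\ln n$.*

Our last theorem shows that the fourth power of $\kappa$ is a price of non-convex prefixes.

**Theorem 3.** *Suppose that an admissible sequence is fixed in advance and that every $g_i$ is $\mu$-strongly convex. With different parameters, Algorithm 1 has expected regret $O((G^2/\mu)(\kappa^2+\log n))$ and makes $O(\kappa^3\log n)$ replays.*

## 3 Our Method and Convergence Results

The method divides the stages into blocks at the checkpoints

$$s_{k+1}=s_k+\lfloor\delta s_k/\kappa\rfloor.$$

During a block it keeps a fixed *anchor* $z_k$ and follows the regularized leader on quadratic upper models built at $z_k$. At a checkpoint it moves the anchor using the recursive gradient estimator of Nguyen et al. (2017). The vector $v_k$ estimates $\nabla F_{s_k}(z_k)$ and is never reset.

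---
**Algorithm 1** Anchored Leader

1. For $i\le s_0$, predict $x_i=0$ and compute $\nabla f_i(0)$.
2. Set $z_{-1}=v_{-1}=0$ and $w_{-1}=\nabla F_{s_0}(0)$.
3. **For** each $k\ge0$ with $s_k<n$:
   - Set $(z_k,v_k)\leftarrow\mathrm{AnchorUpdate}(z_{k-1},\,v_{k-1}+w_{k-1},\,s_k)$ and $w_k\leftarrow0$.
   - **For** $i=s_k+1,\dots,\min(s_{k+1},n)$:
     - Predict $x_i=z_k-w_k/\lambda_i$, where $\lambda_i=(1-3\delta)\mu s_k+L(i-s_k)$.
     - Set $w_k\leftarrow w_k+\nabla f_i(z_k)$. (1 FO)

---
**Algorithm 2** AnchorUpdate$(z,v,s)$

1. Draw $N'$ uniformly from $\{0,\dots,N-1\}$.
2. **Repeat** $N'$ times:
   - Set $z'\leftarrow z-\gamma v/s$ and draw $J$ uniformly from $\{1,\dots,s\}$.
   - Set $v\leftarrow v+s\,(\nabla f_J(z')-\nabla f_J(z))$ and then $z\leftarrow z'$. (2 FOs)
3. **Output** $(z,v)$.

---

The parameters for Theorem 1 are

$$M=20/\delta^2,\qquad N=\lceil24\kappa^3M^2/\delta\rceil,\qquad\gamma=M/(\mu N). \tag{2}$$

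In the analysis, $w_k$ denotes its value at the end of block $k$. The true gradient and the estimation error are

$$r_k=\nabla F_{s_k}(z_k),\qquad e_k=v_k-r_k,\qquad r_{-1}=e_{-1}=0.$$

We first bound the regret of one block. The proof is in Appendix A.

**Lemma 1** (One block). *Let $s=s_k$ and $t=\min(s_{k+1},n)$. Then*

$$\sum_{i=s+1}^tf_i(x_i)-(F_t^\star-F_s^\star)\le(1+6\delta)\frac{G^2}{2\mu}\ln\frac ts+\frac1{\mu s}\Big(\frac{\|r_k\|^2}\delta-\frac\delta2\|w_k\|^2\Big).$$

Because of the negative term, the anchor need not be accurate in absolute terms. It only has to be accurate relative to the drift $w_k$. The next lemma, proved in Appendix B, describes one anchor update.

**Lemma 2** (Variance). *Put $\beta=2\kappa^2M^2/N$ and assume $\beta\le1/2$. Let $r=\nabla F_s(z)$ and $e=v-r$ at the input of Algorithm 2. Let $r^+,e^+$ be the same quantities at its output. Then*

$$\mathbb E\|r^+\|^2\le2\Big(\frac{\|r\|^2}M+\|e\|^2\Big),\qquad \mathbb E\|e^+\|^2\le\|e\|^2+2\beta\Big(\frac{\|r\|^2}M+\|e\|^2\Big).$$

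Errors are never removed, but their weight $1/s_k$ decays over $O(\kappa/\delta)$ blocks. Summing over the checkpoints gives the following estimate, proved in Appendix C.

**Lemma 3** (Drift pays for noise). *With the parameters (2),*

$$\sum_{k\ge0}\frac{\mathbb E\|r_k\|^2}{s_k}\le\frac{\delta^2}2\sum_{k\ge0}\frac{\mathbb E\|w_{k-1}\|^2}{s_k},$$

*where both sums run over the checkpoints $s_k<n$.*

The negative terms of Lemma 1 therefore absorb the anchor errors. Cancelling errors against negative regret terms is a familiar device in optimistic online learning (Rakhlin & Sridharan, 2013). Appendix D completes the proof of Theorem 1, and Appendix E proves Theorem 3.

## 4 Lower Bound

Our hard instance hides information in random high-dimensional vectors, as in Woodworth & Srebro (2016) and Carmon et al. (2020). Like Peng et al. (2026), it spreads one hidden direction over many components. There are two further requirements here. Every prefix must be PL, and the learner must be unable to accumulate much negative regret.

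### 4.1 The construction

Let $K$ be a large integer, eventually of order $\kappa$, and put $m=K^4$. Let $\Lambda\ge1$ be a constant to be fixed later. The variable is $x=(a,u,y,h)$. Its blocks

$$a,\qquad u_1,\dots,u_K,\qquad y_1,\dots,y_m,\qquad h_1,\dots,h_K$$

each lie in $\mathbb R^{d_0}$. Each block has a *key*, which is an independent, uniformly random standard basis vector. The keys are, respectively, $p_0$; $p_1,\dots,p_K$; $b_1,\dots,b_m$; and $q_1,\dots,q_K$. Put $b=(b_1,\dots,b_m)/\sqrt m$, a unit vector.

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the cutoff $\chi(x)=\psi(2-8\|x\|)$. It has the following properties in every dimension:

- It equals $1$ for $\|x\|\le1/8$ and $0$ for $\|x\|\ge1/4$.
- Its first two derivatives are bounded by $C$.
- $\nabla\chi(x)$ is a nonpositive multiple of $x$.

Define $\phi$ by $\phi(0)=-7$ and $\phi'(t)=\min\{1000t,(200-t/2)_+\}$, and let $W_k=\phi(\|h_k-q_k\|)$. This function and its gradient are bounded, it is $C$-smooth, and $W_k+\|h_k\|^2/4$ is convex. Moreover $W_k\ge-7$, and $W_k>0$ when $\|h_k-q_k\|\ge1/8$.

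With the abbreviations

$$\alpha=\langle p_0,a\rangle,\qquad\sigma=\chi(a/K-p_0),\qquad\omega=\chi(y/\Lambda-b),$$

define

$$\begin{aligned}
A_j&=\tfrac12\Lambda^2\sigma^2-\Lambda\sigma\,\chi(y/K)\sqrt m\,\langle b_j,y_j\rangle,\\
D_k&=k-\alpha-\langle p_k,u_k\rangle+\tfrac12(\alpha-K)_+^2+\tfrac12\sum_{l\le k}\|u_l-p_l\|^2+2\sum_{l>k}\psi(\alpha-2l+k)\big(1-\chi(u_l-p_l)\big),\\
R_k&=(1-\omega)\big(1-\chi(h_k-q_k)\big)W_k,\\
H_k&=W_k-R_k.
\end{aligned}$$

Note that $R_k\ge0$ and $H_k\ge-7$. For a multiple $T$ of $m$, the *gadget of length $T$* is the following sequence.

| Phase | Stages | Functions |
|---|---|---|
| 1 | $1,\dots,T$ | $\frac12\lVert x\rVert^2$ |
| 2 | $T+1,\dots,2T$ | $T/m$ copies of each $A_j$, in any order |
| 3 | $2T+1,\dots,3T$ | $KD_1,\dots,KD_K$, each repeated $T/K$ times in a row |
| 4 | $3T+1,\dots,5T$ | $KH_1,KR_1,\dots,KH_K,KR_K$, each repeated $T/K$ times in a row |
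| 5 | after $5T$ | the average $g_{5T}$ |

### 4.2 Why the instance is hard

Phase 3 moves the minimizer to $a=Kp_0$ in $K$ unit steps. A learner that ran ahead could gain order $K$ per step. The last sum in $D_k$ prevents this. It is a toll that vanishes only near keys that have not yet appeared, so the final minimizer pays nothing while the learner gains only $O(1)$ per step.

Over a distance $K$, the gradient of an old $O(K)$-smooth function can change by $K^2$. The average of $K^4$ orthogonal changes of this size has norm $1$. In this way the functions $A_j$ pull $y$ to $\Lambda b$, while each replay reveals only one of the $m$ blocks of $b$.

Phase 4 charges the learner $K$ times for not knowing $b$. The function $H_k$ creates a well at $q_k$. The slope leading to the well, which the PL condition requires, is present only near $y=\Lambda b$. The function $R_k$ then extends the slope to all $y$, but it is nonnegative and offers no gain.

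The next two lemmas make this precise. They are proved in Appendices F and G.

**Lemma 4** (Admissibility). *There is an absolute constant $\Lambda$ such that the following holds for all $K\ge C$, all keys, and every order of Phase 2. Each function of the gadget is $CK$-smooth. Each prefix average is $c$-PL and has a unique minimizer. At the origin and at these minimizers, all gradients have norm at most $CK^2$.*

We say that a method *opens* the gadget if it queries copies of more than $m/2$ different functions $A_j$ during stages $2T+1,\dots,5T$. All such queries are replays.

**Lemma 5** (Hiding). *Run a method with at most $Q$ FOs on a sum of at most $n$ gadgets. Assume that they have separate variables, independent keys, and lengths at most $n/5$. Outside an event of probability at most*

$$\pi=n(Q+n)(m+2K+1)/d_0,$$

*each gadget of length $T$ contributes regret at least $\frac32KT$ if it is not opened, and at least $-\frac{11}2KT$ if it is opened. On every outcome it contributes at least $-CK^3T$.*

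The factor $\log n$ in Theorem 2 comes from placing one gadget at each time scale. Appendix H gives the details.

## 5 Conclusion

The hypothesis that every prefix is PL was introduced in order to fit old data. We have shown that it also permits prediction with the regret of strongly convex online learning. The cost is $\Theta(\kappa^4\log n)$ replays and $\Theta(\kappa^4)$ stored functions. Randomization is essential, and the number of replays is strictly larger than for strongly convex prefixes.

**Limitations:** Our guarantees hold in expectation and require knowledge of $L$ and $\mu$. The predictions need not form an $\epsilon$-optimal sequence, so we do not improve the complexity of CFSM itself. The lower bounds use high dimension, and we prove no matching lower bound for Theorem 3. The constants are not optimized, and we report no experiments.

## A Proof of Lemma 1

Write $z=z_k$, $r=r_k$ and $w=w_k$. Since $L\ge\mu$ and $L(t-s)\le\delta\mu s$, every stage $i$ of the block satisfies

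$$(1-3\delta)\mu i\le\lambda_i\le(1-2\delta)\mu s.$$

Let $w'$ be the running sum before stage $i$, and put $\nabla_i=\nabla f_i(z)$. Smoothness and the inequality $1/\lambda_i+L/\lambda_i^2\le1/(\lambda_i-L)$ give

$$f_i(x_i)-f_i(z)\le-\frac{\langle\nabla_i,w'\rangle}{\lambda_i}+\frac{L\|w'\|^2}{2\lambda_i^2}\le\frac{\|\nabla_i\|^2}{2\lambda_i}+\frac{\|w'\|^2}{2(\lambda_i-L)}-\frac{\|w'+\nabla_i\|^2}{2\lambda_i}.$$

Summed over the block, the last two terms telescope to

$$-\frac{\|w\|^2}{2\lambda_t}\le-\frac{(1+2\delta)\|w\|^2}{2\mu s}.$$

By (1), $\operatorname{dist}(z,\mathcal X_s^\star)\le\|r\|/(\mu s)$. Assumption 2 then yields

$$\|\nabla_i\|^2\le(1+\delta)G^2+(1+1/\delta)\kappa^2\|r\|^2/s^2.$$

Now use $(1+\delta)/(1-3\delta)\le1+6\delta$, $t-s\le\delta s/\kappa$ and $\lambda_i\ge0.7\mu s$. We obtain

$$\sum_{i=s+1}^tf_i(x_i)\le F_t(z)-F_s(z)-\frac{(1+2\delta)\|w\|^2}{2\mu s}+(1+6\delta)\frac{G^2}{2\mu}\ln\frac ts+\frac\kappa s\cdot\frac{\|r\|^2}{\mu s}. \tag{3}$$

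We have $F_s(z)\ge F_s^\star$. Since $\nabla F_t(z)=r+w$, the PL condition gives

$$F_t(z)-F_t^\star\le\frac{\|r+w\|^2}{2\mu t}\le\frac{(1+\delta)\|w\|^2+(1+1/\delta)\|r\|^2}{2\mu s}. \tag{4}$$

Substitute both bounds in (3). The lemma follows because $\frac12(1+1/\delta)+\kappa/s\le1/\delta$. ∎

## B Proof of Lemma 2

For the analysis, run all $N$ steps. Let $z^t,v^t$ be the iterates, and put $r^t=\nabla F_s(z^t)$ and $e^t=v^t-r^t$.

The point $z^{t+1}$ is determined before the next index is drawn. Hence $(e^t)$ is a martingale, and

$$\mathbb E\|e^{t+1}-e^t\|^2\le L^2\gamma^2\,\mathbb E\|v^t\|^2. \tag{5}$$

In particular, $\mathbb E\|e^t\|^2$ is nondecreasing in $t$.

Since $\beta=2L^2\gamma^2N\le1/2$, we have $L\gamma\le1/2$. As in Li et al. (2021), we combine the $Ls$-smoothness of $F_s$ with the identity $2\langle r^t,v^t\rangle=\|r^t\|^2+\|v^t\|^2-\|e^t\|^2$. This gives

$$F_s(z^{t+1})\le F_s(z^t)-\frac\gamma{2s}\Big(\|r^t\|^2+\tfrac12\|v^t\|^2-\|e^t\|^2\Big).$$

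Sum over $t<N$, and use $F_s(z^0)-F_s^\star\le\|r\|^2/(2\mu s)$ and $\mu\gamma N=M$:

$$\frac1N\sum_{t<N}\mathbb E\Big[\|r^t\|^2+\tfrac12\|v^t\|^2\Big]\le Z,\qquad\text{where } Z:=\frac{\|r\|^2}M+\mathbb E\|e^N\|^2.$$

Because $N'$ is uniform, $\mathbb E\|r^+\|^2\le Z$. By (5),

$$\mathbb E\|e^+\|^2\le\mathbb E\|e^N\|^2\le\|e\|^2+\beta Z.$$

The last inequality and $\beta\le1/2$ imply $Z\le2(\|r\|^2/M+\|e\|^2)$. Both claims follow. ∎

## C Proof of Lemma 3

Put $\rho=\delta/(3\kappa)$. Since $s_{k+1}\ge(1+\delta/(2\kappa))s_k$, we have $s_k/s_{k+1}\le1-\rho$. The parameters (2) give $\beta\le\rho/4$. Define

$$\mathsf R=\sum_{k\ge0}\frac{\mathbb E\|r_k\|^2}{s_k},\qquad \mathsf E=\sum_{k\ge0}\frac{\mathbb E\|e_k\|^2}{s_k},\qquad \mathsf W=\sum_{k\ge0}\frac{\mathbb E\|w_{k-1}\|^2}{s_k}.$$

These sums are finite, because $\|\nabla f_i(x)\|\le G+L\|x\|$ and there are finitely many steps.

At checkpoint $k$, the input of Algorithm 2 has true gradient $r_{k-1}+w_{k-1}$ and error $e_{k-1}$. The random draws of this call are independent of the input and of $f_1,\dots,f_{s_k}$, also when the sequence is adaptive. Apply Lemma 2 conditionally, divide by $s_k$, and sum over $k$:

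$$\mathsf E\le(1+2\beta)(1-\rho)\mathsf E+\frac{4\beta}M(\mathsf R+\mathsf W),\qquad \mathsf R\le\frac4M(\mathsf R+\mathsf W)+2\mathsf E.$$

The first inequality gives $\mathsf E\le\frac2M(\mathsf R+\mathsf W)$. The second then gives $\mathsf R\le\frac8M(\mathsf R+\mathsf W)$. Thus $\mathsf R\le\frac8{M-8}\mathsf W\le\frac{\delta^2}2\mathsf W$. ∎

## D Proof of Theorem 1 and Corollary 1

*Regret.* Assumption 2 gives $\|w_{-1}\|\le s_0G$. The first $s_0$ stages therefore contribute

$$F_{s_0}(0)-F_{s_0}^\star\le s_0G^2/(2\mu).$$

Add Lemma 1 over all blocks. By Lemma 3 and $s_{k+1}\ge s_k$, the terms involving $r_k$ and $w_k$ have expected sum at most

$$\frac\delta{2\mu}\cdot\frac{\mathbb E\|w_{-1}\|^2}{s_0}\le\frac{\delta s_0G^2}{2\mu}.$$

The logarithms telescope, which gives the stated bound.

*FOs.* There are at most $1+\rho^{-1}\ln(n/s_0)$ checkpoints. Each costs at most $2N=O(\kappa^3\delta^{-5})$ FOs.

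*Buffer.* Draw the $N$ indices of every checkpoint privately in advance. After stage $i$, keep $f_j$ only if $j$ was drawn for a checkpoint $s_k\ge i$. The expected number of functions kept is at most

$$\sum_{s_k\ge i}\frac{Ni}{s_k}\le\frac N\rho=O(\kappa^4\delta^{-6}).$$

*Corollary 1.* Take $\delta=1/10$ and $s_0=\lceil\max\{10\kappa,\,n\,e^{1-cB/\kappa^4}\}\rceil$, with $c$ small. If $s_0<n$, Theorem 1 applies and the method makes at most $B$ replays. Otherwise, always predict $0$. This needs no replay and has regret at most $nG^2/(2\mu)\le s_0G^2/(2\mu)$. ∎

## E Proof of Theorem 3

Let $\eta\le1/4$ be a small absolute constant, and take

$$\delta=1/10,\qquad s_0=\lceil10\kappa^2\rceil,\qquad\gamma=\eta\mu/L^2,\qquad N=\lceil\kappa^2/\eta^2\rceil.$$

The first $\min(n,s_0)$ stages contribute at most $s_0G^2/(2\mu)$, so assume $n>s_0$.

In Algorithm 2, strong convexity gives

$$\mathbb E\|v^{t+1}\|^2\le(1-2\mu\gamma+L^2\gamma^2)\,\mathbb E\|v^t\|^2\le(1-\mu\gamma)\,\mathbb E\|v^t\|^2.$$

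Hence $\sum_t\mathbb E\|v^t\|^2\le\|v^0\|^2/(\mu\gamma)$. Put $\xi_k=e_k-e_{k-1}$, which has conditional mean zero. By the uniform choice of $N'$ and by (5), both $\mathbb E\|v_k\|^2$ and $\mathbb E\|\xi_k\|^2$ are at most $\eta\,\mathbb E\|v_{k-1}+w_{k-1}\|^2$.

Keep $\mathsf E,\mathsf W,\rho$ from Appendix C, and let

$$\mathsf V=\sum_k\frac{\mathbb E\|v_k\|^2}{s_k},\qquad\mathsf X=\sum_k\frac{\mathbb E\|\xi_k\|^2}{s_k}.$$

Then $\mathsf V,\mathsf X\le2\eta(\mathsf V+\mathsf W)$ and $\mathsf E\le(1-\rho)\mathsf E+\mathsf X$. Consequently

$$\mathsf V+\mathsf X+\mathsf E/\kappa\le C\eta\,\mathsf W. \tag{6}$$

Unlike the PL condition, strong convexity survives the addition of a linear function. Define $\Phi(t,e)=\min_x[F_t(x)+\langle e,x\rangle]$. At the end of block $k$, the function $F_t+\langle e_k,\cdot\rangle$ has gradient $v_k+w_k$ at $z_k$. So (4) holds for this function with $v_k$ in place of $r$.

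Insert this in (3), and use $r_k=v_k-e_k$ and $\kappa/s\le1/\kappa$:

$$\sum_{i=s+1}^tf_i(x_i)\le\Phi(t,e_k)-\Phi(s,e_k)+\frac{G^2}\mu\ln\frac ts+\frac1{\mu s}\Big(C\|v_k\|^2+\frac{C\|e_k\|^2}\kappa-\frac{\|w_k\|^2}{20}\Big).$$

Let $\hat x$ attain $\Phi(s_k,e_{k-1})$. Strong convexity gives

$$\Phi(s_k,e_k)\ge\Phi(s_k,e_{k-1})+\langle\xi_k,\hat x\rangle-\frac{\|\xi_k\|^2}{2\mu s_k},$$

and the inner product has mean zero. Since the sequence is fixed, we also have

$$\mathbb E\,\Phi(n,e_k)\le F_n^\star+\langle\mathbb Ee_k,x_n^\star\rangle=F_n^\star.$$

Summing over the blocks and applying (6) gives

$$\mathbb E\,\mathrm{Reg}_n\le\frac{G^2}\mu(s_0+\ln n)+\frac1\mu\Big(C\eta\,\mathsf W-\frac{\mathsf W-s_0G^2}{20}\Big).$$

For small $\eta$ this is the claimed bound. There are $O(\kappa\log n)$ checkpoints, and each costs $O(\kappa^2)$ FOs. ∎

## F Proof of Lemma 4

We begin with two auxiliary lemmas.

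**Lemma 6.** *Let $S$ be smooth and $\nu$-PL with unique minimizer $x^\star$. Let $P$ be smooth, with $\|\nabla P(x)\|\le\frac\nu2\|x-x^\star\|$ for all $x$. Then $S+P$ is $\nu/6$-PL with unique minimizer $x^\star$.*

*Proof.* By (1), $\|\nabla P\|\le\frac12\|\nabla S\|$ and

$$|P(x)-P(x^\star)|\le\tfrac\nu4\|x-x^\star\|^2\le\tfrac12(S(x)-S^\star).$$

So $x^\star$ is the unique minimizer of $S+P$. The suboptimality of $S+P$ is at most

$$\tfrac32(S-S^\star)\le\tfrac3{4\nu}\|\nabla S\|^2\le\tfrac3\nu\|\nabla(S+P)\|^2.\qquad∎$$

**Lemma 7.** *Let $1\le k\le K$, $\theta\in[0,1]$ and $\tau=k-1+\theta$. The function*

$$V(a,u)=\tfrac12\|a\|^2+\tfrac12\|u\|^2+\sum_{j<k}D_j+\theta D_k$$

*is $c$-PL. It has a unique minimizer, at which $a=\tau p_0$ and every $\|u_l\|\le1$.*

*Proof.* Up to an additive constant,

$$V=\tfrac12\|a-\tau p_0\|^2+\tfrac\tau2(\alpha-K)_+^2+\sum_l\tfrac{c_l}2\|u_l-u_l^\star\|^2+\sum_l\Psi_l(\alpha)\big(1-\chi(u_l-p_l)\big). \tag{7}$$

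The coefficients are as follows:

- For $l<k$: $c_l=\tau-l+2\ge k-l+1$ and $u_l^\star=p_l$.
- For $l=k$: $c_k=1+\theta$ and $u_k^\star=\frac{2\theta}{1+\theta}p_k$.
- For $l>k$: $c_l=1$ and $u_l^\star=0$.

The toll is $\Psi_l(\alpha)=2\sum_{j<l}\theta_j\psi(\alpha-2l+j)$, where $\theta_j\in[0,1]$ is the weight of $D_j$ in $V$. Its summands increase on unit intervals with disjoint interiors, all to the right of $l+1$. Therefore

$$0\le\Psi_l'\le C,\qquad0\le\Psi_l(\alpha)\le C(\alpha-l-1)_+.$$

All terms of (7) are nonnegative, and they vanish together exactly at $(\tau p_0,u^\star)$. Put

$$\Gamma=\|\nabla V\|,\qquad\zeta=\alpha-\tau,\qquad\Delta_l=\|u_l-u_l^\star\|.$$

It remains to bound (7) by $C\Gamma^2$. For $l<k$ we will use $1-\chi(u_l-p_l)\le C\min(\Delta_l,\Delta_l^2)$.

*Step 1: the blocks $l<k$.* Both contributions to $\nabla_{u_l}V$ are nonnegative multiples of $u_l-p_l$. Hence $\|\nabla_{u_l}V\|\ge c_l\Delta_l$. Since $\sum_{l<k}c_l^{-2}\le1$, the Cauchy-Schwarz inequality gives

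$$\sum_{l<k}c_l^2\Delta_l^2\le\Gamma^2,\qquad\sum_{l<k}\Delta_l\le\Gamma.$$

*Step 2: the block $a$.* The component of $a$ orthogonal to $p_0$ has norm at most $\Gamma$. In the direction $p_0$,

$$\partial_\alpha V=\zeta+\tau(\alpha-K)_++\sum_l\Psi_l'(\alpha)\big(1-\chi(u_l-p_l)\big).$$

If $\zeta\ge0$, all three terms are nonnegative. Then $\zeta\le\Gamma$ and $\tau(\alpha-K)_+^2\le\Gamma\zeta\le\Gamma^2$.

If $\zeta<0$, the middle term and all terms with $l\ge k$ vanish. Then $|\zeta|\le\Gamma+C\sum_{l<k}\Delta_l\le C\Gamma$.

In both cases $|\zeta|\le C\Gamma$, and the first two terms of (7) are at most $C\Gamma^2$.

*Step 3: the blocks $l\ge k$.* Let $I=\{l\ge k:\alpha>l+1\}$. Then $|I|\le|\zeta|$, and also $|I|\le\zeta^2$ because $|I|$ is an integer.

For $l\ge k$ we have $\nabla_{u_l}V=c_l(u_l-u_l^\star)$, unless $l\in I$ and $\|u_l-p_l\|\le1/4$. In that exceptional case $c_l\Delta_l^2\le2(5/4)^2<4$. Thus

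$$\sum_{l\ge k}c_l\Delta_l^2\le\Gamma^2+4|I|\le C\Gamma^2.$$

*Step 4: the tolls.* The tolls with $l\ge k$ sum to at most $C|I||\zeta|\le C\Gamma^2$. For $l<k$ we have $\Psi_l(\alpha)\le C(|\zeta|+c_l)$. These tolls therefore sum to at most

$$C|\zeta|\sum_{l<k}\Delta_l+C\sum_{l<k}c_l\Delta_l^2\le C\Gamma^2.\qquad∎$$

*Proof of Lemma 4.* Until $\Lambda$ is fixed, the constants do not depend on it, and we assume $K\ge C\Lambda^2$.

The PL claim is clear in Phase 1. In Phase 5 we have $g_i=g_{5T}$. For $T<i\le5T$ it suffices to treat $F_i/T$, since this changes the PL constant by a factor of at most $5$.

*Phase 2.* Here $F_i/T=\frac12\|x\|^2+P$, where

$$P=\tfrac\theta2\Lambda^2\sigma^2-\Lambda\sigma\chi(y/K)\langle b',y\rangle$$

for some $\theta\in[0,1]$ and $\|b'\|\le1$. We have $\|\nabla P\|\le C\Lambda^2$, and $\nabla P=0$ unless $\|a\|\ge3K/4$. Lemma 6 applies with $S=\frac12\|x\|^2$.

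*Phase 3.* Here $F_i/T=V+Y+\frac12\|h\|^2$, with $V$ as in Lemma 7 and

$$Y(a,y)=\tfrac12\|y\|^2-\Lambda\sigma U(y)+\tfrac12\Lambda^2\sigma^2,\qquad U(y)=\chi(y/K)\langle b,y\rangle.$$

The function $U$ is $C$-Lipschitz and $C/K$-smooth. Hence $Y(a,\cdot)$ is $\frac12$-strongly convex. Near $y_a=\Lambda\sigma b$ it equals $\frac12\|y-y_a\|^2$, so its minimum is $0$, attained at $y_a$. It follows that

$$0\le Y\le\|\nabla_yY\|^2,\qquad\|y-y_a\|\le2\|\nabla_yY\|.$$

Since $U(y_a)=\Lambda\sigma$,

$$\|\nabla_aY\|=\Lambda\|\nabla\sigma\|\,|U(y)-U(y_a)|\le\frac{C\Lambda}K\|y-y_a\|\le\|\nabla_yY\|.$$

The function $V$ does not depend on $y$. So $\|\nabla_yY\|\le\|\nabla(V+Y)\|$, and therefore $\|\nabla V\|\le2\|\nabla(V+Y)\|$. By Lemma 7, $V+Y$ is $c$-PL and has a unique minimizer.

*Phase 4.* Here $F_i/T=S-\theta R_k$ for some $k$ and $\theta\in[0,1]$, where

$$S=V+Y+\sum_l\big(\tfrac12\|h_l\|^2+\theta_lW_l\big),\qquad\theta_l\in[0,1],$$

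and $V$ is taken at $\tau=K$. Each summand in $h_l$ is $\frac12$-strongly convex. So $S$ is $c$-PL, and its unique minimizer $x^\star$ has $a=Kp_0$ and $y=\Lambda b$.

We have $\|\nabla R_k\|\le C$ everywhere, and $\nabla R_k=0$ when $\|y-\Lambda b\|\le\Lambda/8$. Thus

$$\|\nabla R_k(x)\|\le\frac C\Lambda\|x-x^\star\|.$$

We now fix $\Lambda$ large enough for Lemma 6 to apply.

*Smoothness.* For $r=0,1,2$, the $r$-th derivative of $\sigma$ is $O(K^{-r})$, and that of $\chi(y/K)\sqrt m\langle b_j,y_j\rangle$ is $O(K^{3-r})$. So $A_j$ is $CK$-smooth.

The Hessian in $u$ of the last sum of $D_k$ is block diagonal with bounded blocks. At any point, the second derivatives that involve $\alpha$ come from at most one index $l$. So $D_k$ is $C$-smooth.

The functions $H_k$ and $R_k$ are sums of products of bounded functions with bounded, Lipschitz gradients. So they are $C$-smooth.

*Gradient bound.* Every prefix minimizer satisfies $\|a\|\le K$, $\|u_l\|\le1$, $\|y\|\le\Lambda$ and $\|h_l\|\le\sup\|\nabla W_l\|\le200$. Its norm is therefore at most $CK$. At the origin, all gradients have norm at most $CK^{3/2}$. Smoothness gives the bound $CK^2$ at the minimizers. ∎

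## G Proof of Lemma 5

We give keys to the method according to the following rules.

- The key $p_0$ is *published* when Phase 3 begins.
- The key $p_k$ is published when $D_k$ first arrives, and $q_k$ when $R_k$ first arrives.
- The key $b_j$ is published when a copy of $A_j$ is queried after stage $2T$.
- If the gadget is opened, all $b_j$ and $q_k$ are published at that moment.
- After stage $5T$, all keys are published.

A point *touches* $p_0$, $p_l$, $b_j$ or $q_l$ if, respectively, $a/K$, $u_l$, $\sqrt m\,y_j/\Lambda$ or $h_l$ lies within distance $1/2$ of that key. Distinct basis vectors are at distance $\sqrt2$. So a given point touches at most one of the $d_0$ possible values of each key.

Suppose that a point touches no unpublished key. Then each of the cutoffs $\sigma$, $\chi(u_l-p_l)$, $\chi(h_l-q_l)$ and $\omega$ that involves an unpublished key vanishes near this point. For the first three this is immediate. If $\omega$ involves an unpublished key, then at least $m/2$ of the $b_j$ are unpublished, and

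$$\|y/\Lambda-b\|^2=\frac1m\sum_j\|\sqrt m\,y_j/\Lambda-b_j\|^2\ge\frac18>\frac1{16}.$$

Consider a *simulated run* in which every query is answered with these cutoffs replaced by zero. If the answers become inconsistent, the method continues arbitrarily within its budget.

In this run, $A_j$ is answered as zero until $p_0$ is published, and $H_k$ is answered as zero until $q_k$ is published. Every answer depends only on published keys, and publication depends only on the transcript. Given the transcript, each unpublished key is therefore uniform.

A union bound shows that some query or prediction touches an unpublished key with probability at most $\pi$. Outside this event, the real and simulated runs coincide. We now bound the losses on such a run.

*Phases 1 and 2.* The loss is nonnegative in Phase 1. It is zero in Phase 2, because $\sigma=0$.

*Phase 3.* When $D_k$ is charged, $\chi(u_l-p_l)=0$ for all $l>k$. Counting the summands that equal $1$ shows that the toll satisfies

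$$2\sum_{j=1}^{K-k}\psi(\alpha-k-2j)\ge\min(\alpha,K)-k-3.$$

We also have

$$\tfrac12(\alpha-K)_+^2\ge(\alpha-K)_+-\tfrac12,\qquad-\langle p_k,u_k\rangle+\tfrac12\|u_k-p_k\|^2\ge-\tfrac32.$$

Together these give $D_k\ge-5$. The loss of the phase is at least $-5KT$.

*Phase 4.* If the gadget is not opened, then $H_k=0$ whenever it is charged, and $R_k\ge0$. So the loss is nonnegative. If the gadget is opened, the loss is at least $-7KT$.

*The comparator.* Take $a=Kp_0$, $u_l=p_l$, $y=\Lambda b$ and $h_l=q_l$. At this point $Y=0$, all tolls vanish, and

$$\frac{F_{5T}}T=\frac{K^2}2+\frac K2+\sum_{k=1}^K(k-K-1)+K\Big(\frac12-7\Big)=-\frac{13}2K.$$

At stage $5T$ the regret is therefore at least $\frac32KT$ if the gadget is not opened, and at least $-\frac{11}2KT$ otherwise. In Phase 5 we have $f_i=g_{5T}$ and $F_i^\star=i\,g_{5T}^\star$, so the regret cannot decrease.

Finally, every function of the gadget is at least $-CK^3$ everywhere, and $F_{5T}^\star\le0$. This gives the bound that holds on all outcomes. ∎

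## H Proof of Theorem 2

**Part (c).** We adapt the quadratic construction of Takimoto & Warmuth (2000) and Abernethy et al. (2008) to Assumption 2.

Fix $i_0\ge1$ and put $\varrho^2=G^2/(\mu^2(1+1/i_0))$. Let $f_i(x)=\frac\mu2\|x-\xi_i\|^2$, and let $\bar\xi_i$ be the mean of $\xi_1,\dots,\xi_i$, with $\bar\xi_0=0$. Set $\xi_i=0$ for $i\le i_0$. For $i>i_0$, set $\xi_i=\bar\xi_{i-1}\pm\varrho\,\mathbf e_i$, with independent uniform signs and standard basis vectors $\mathbf e_i$.

For $j<i$,

$$\|\xi_i-\bar\xi_j\|^2\le\varrho^2\Big(1+\sum_{l>i_0}l^{-2}\Big)\le\frac{G^2}{\mu^2},$$

so the sequence is admissible. For $i>i_0$ we have $\mathbb Ef_i(x_i)\ge\mu\varrho^2/2$, whereas $F_i^\star-F_{i-1}^\star=(1-1/i)\mu\varrho^2/2$. Hence

$$\mathbb E\,\mathrm{Reg}_n\ge\frac{\mu\varrho^2}2\sum_{i_0<i\le n}\frac1i.$$

The choice $i_0=\lceil\ln n\rceil$ proves (c). The choice $i_0=1$ gives the lower bound $c(G^2/\mu)\ln n$ for all $n\ge2$.

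**Scaling.** The dilation $f\mapsto t^2f(\cdot/t)$ preserves the smoothness and PL constants. It multiplies gradient bounds by $t$ and regret by $t^2$.

Take $K=\lfloor c\kappa\rfloor$. A sequence with the bounds of Lemma 4 becomes admissible after multiplication by $\Theta(\mu)$ and dilation by $\Theta(G/(\mu K^2))$. This multiplies the regret by

$$\Theta\big(G^2/(\mu K^4)\big). \tag{8}$$

Unused coordinates carry $\frac12\|\cdot\|^2$ at every stage, and they contribute nonnegative regret. A lower bound on average over the keys also holds for some fixed keys.

**Part (a).** Put $T_\ell=5^{\ell-1}m$. Let $\bar\ell\ge0$ be the number of indices $\ell\ge1$ with $5T_\ell\le n$, and let $\ell_B=\lfloor32B/m\rfloor+1$.

If $\ell_B>\bar\ell$, then $n<5^{\ell_B}m$. In this case $\kappa^{-4}n\,e^{-CB/\kappa^4}\le C$, and the logarithmic bound above suffices. So assume $\ell_B\le\bar\ell$.

Gadget $\ell$ has length $T_\ell$ and its own variables, and it is dilated by $2^{\ell-\bar\ell}$. Let $\mathcal I_\ell$ be the sum of gadgets $1,\dots,\ell$, with the coordinates of the later gadgets unused. The sum is separable, and the squares of the dilation factors are summable. So $\mathcal I_\ell$ satisfies the bounds of Lemma 4. It agrees with $\mathcal I_{\bar\ell}$ through stage $5T_\ell$, because the later gadgets are then still in Phase 1.

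The windows $(T_\ell,5T_\ell]$ are disjoint. On $\mathcal I_{\bar\ell}$, one of the last $\ell_B$ windows therefore contains at most $B/\ell_B\le m/32$ replays in expectation. Fix its index $\ell$. The same bound holds on $\mathcal I_\ell$. By Markov's inequality, gadget $\ell$ is opened with probability at most $1/16$.

After dilation, the bounds of Lemma 5 for consecutive gadgets differ by a factor of $20$. For large $d_0$, the expected regret on $\mathcal I_\ell$ is thus at least

$$4^{\ell-\bar\ell}KT_\ell\Big(\frac32-\frac7{16}-\frac{11}2\cdot\frac1{19}\Big)-\pi CK^3n\;\ge\;\frac12\,4^{\ell-\bar\ell}KT_\ell\;\ge\;\frac{Kn}{50}\,20^{-32B/m}.$$

The last step uses $T_{\bar\ell}>n/25$ and $\bar\ell-\ell\le32B/m$. Multiplying by (8) gives the lower bound

$$c\,\frac{G^2}{\mu}\,\kappa^{-3}n\,e^{-CB/\kappa^4}.$$

The larger of this bound and the logarithmic bound is at least half their sum. This proves (a).

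**Part (b).** Use one gadget, of length $T=m\lfloor n/(5m)\rfloor\ge n/10$.

To open it, a method must hold more than $m/2$ functions at the end of stage $2T$. If the expected buffer size is at most $m/32$, this has probability at most $1/16$. For large $d_0$, Lemma 5 then gives expected regret at least $KT$.

Now suppose that the method is deterministic and makes at most $n/40\le T/4$ replays. In the simulated run of Appendix G, all functions of Phase 2 are answered as zero through stage $2T$. We can therefore choose their order later. When one of these stages is queried for the first time after stage $2T$, assign to it the function $A_j$ of least index that still has an unassigned copy. Complete the assignment arbitrarily at the end.

By stage $5T$, at most $\lceil m/4\rceil\le m/2$ indices have been used. So the gadget is not opened. The assignment depends only on the transcript, and hence the bound $\pi$ on the probability of a touch still holds.

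If $\pi<1$, some choice of keys produces no touch. Fix these keys and the resulting order. On this fixed sequence the real run equals the simulated run, and the regret is at least $\frac32KT$.

In both cases, (8) gives regret at least $cG^2n/(\mu\kappa^3)$. ∎
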